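# Tight Hardness for Minimum Cost Degree Bounded Arborescences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between cost and degree for minimum cost arborescences with out-degree bounds $b_v$. An algorithm may pay $\alpha$ times the cost of the best arborescence that meets the bounds, and may use out-degrees up to $\beta b_v+O(1)$.

1. **The exact threshold.** Assuming $P\neq NP$, for constants $\alpha,\beta\ge 1$ such a polynomial-time algorithm exists if and only if $1/\alpha+1/\beta\le 1$. Our contribution is the lower bound, which holds even when all costs are 0 or 1 and all degree bounds are equal. It shows that the trade-off obtained by Bansal, Khandekar and Nagarajan through iterative rounding is optimal among all polynomial-time algorithms, up to the additive term. In particular, the $(1,b_v+1)$ guarantee for undirected spanning trees has no directed analogue: no constant factor in cost is compatible with additive constant violation, and no constant factor in degree is compatible with optimal cost.

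2. **Additive violation.** If the bounds may be exceeded only additively, even by $2^{\sqrt{\log n}}$, then the cost cannot be approximated within $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$, unless NP has quasi-polynomial time algorithms.

The threshold is proved through a scheduling problem with nested rejection decisions. We show that this problem is as hard to approximate as its linear program suggests, and then embed it in an arborescence instance.

## 1 Introduction

Degree bounded spanning trees in undirected graphs are well understood. Fürer and Raghavachari [5] approximated the minimum possible maximum degree to within one. With edge costs, Goemans [7] obtained optimal cost while exceeding the degree bounds by two. Singh and Lau [19] reduced the excess to one, building on the iterative rounding method of Jain [11]. In the undirected setting, then, costs do not make the degree bounds any harder to satisfy.

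### 1.1 Directed network design with degree bounds

In the *minimum cost degree bounded arborescence problem* we are given a digraph on $n$ vertices, a root $r$, non-negative arc costs, and integer bounds $b_v$. We seek a cheapest spanning out-arborescence rooted at $r$ in which each vertex $v$ has out-degree at most $b_v$. Let OPT be its cost. An *$(\alpha,f(b_v))$-approximation* is a polynomial-time algorithm that, on every feasible instance, returns an arborescence of cost at most $\alpha\cdot\mathrm{OPT}$ with out-degrees at most $f(b_v)$.

Lau et al. [12] gave a $(2,2b_v+2)$-approximation. Bansal, Khandekar and Nagarajan [3] showed that without costs the bounds can be met to within an additive 2. With costs, they obtained a $(1/\epsilon,\lceil b_v/(1-\epsilon)\rceil+4)$-approximation for every $\epsilon\in(0,1/2]$. They also proved that the natural linear program cannot give a better trade-off, and took this as a sign that the directed problem may be intrinsically harder than the undirected one.

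An integrality gap, however, restricts only one relaxation, and their gap instance is a tree-like graph that is easy to solve directly. We know of no earlier result that excludes even a $(1,b_v+1)$-approximation.

### 1.2 Our results and previous work

**The trade-off between cost and degree.** Our main result is that the whole integrality gap curve is a computational barrier.

**Theorem 1** *Fix $\alpha,\beta\ge1$ with $1/\alpha+1/\beta>1$, and an integer $b\ge2$. Given a rooted digraph with costs in $\{0,1\}$ and an integer $C$, it is NP-hard to distinguish between the following cases.*

- *Yes: some arborescence has maximum out-degree at most $b$ and cost at most $C$.*
- *No: every arborescence of maximum out-degree at most $\beta b$ costs more than $\alpha C$.*

*If $b$ is part of the input, the same holds with $\beta b$ replaced by $\beta b+n^{\kappa}$, for some $\kappa=\kappa(\alpha,\beta)>0$.*

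Thus, for all integers $D>b\ge 2$, allowing out-degree $D$ in place of $b$ still leaves the cost NP-hard to approximate within any constant less than $D/(D-b)$. The theorem also applies to problems that contain the arborescence problem. These include intersecting supermodular requirements [3, 12], weighted degrees [16] and directed $k$-out-connectivity [4]. For the $(2,2b_v+O(1))$ guarantees known in these settings, neither leading constant can be lowered while keeping the other.

The algorithm of [3] matches Theorem 1 for $1<\beta\le2$. A small adaptation covers the rest of the curve, and we include it for completeness.

**Theorem 2** *For every rational $\beta>1$ there is a $(\frac{\beta}{\beta-1},\beta b_v+4)$-approximation.*

**Corollary 3** *Assume $P\ne NP$, and let $\alpha,\beta\ge1$ be rational. An $(\alpha,\beta b_v+O(1))$-approximation exists if and only if $1/\alpha+1/\beta\le1$.*

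**Purely additive violation.** By Theorem 1, no constant cost ratio is possible when $\beta=1$. A second reduction gives a polylogarithmic lower bound.

**Theorem 4** *There is a constant $c>0$ such that, unless $NP\subseteq DTIME(N^{O(\log N\log\log N)})$, there is no*
$$\Big(\frac{c\sqrt{\log n}}{(\log\log n)^{3/2}},\; b_v+2^{\sqrt{\log n}}\Big)\text{-approximation.}$$
*This holds even when the costs are in $\{0,1\}$ and all vertices have the same bound, which is part of the input.*

**Related hardness results.** Earlier lower bounds for degree constrained trees use features that are absent here. Additive violation is hard when the constraints are on arbitrary edge sets [2], on a chain of cuts [17], or are given by matroids [14]. With Steiner vertices, the directed problem inherits hardness from set cover and group Steiner tree [8, 10]. Our instances are spanning, and each arc lies in a single degree constraint. Their costs alone can be optimized exactly, and their degrees alone can be met to within an additive 2.

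### 1.3 Our approach

We borrow one gadget from the gap instance of [3]: a tree whose leaves lie on a costly path, with a free arc to each inner vertex from its last leaf. A tree arc can be omitted only by paying for all leaves below it. In a deep tree, omitting even a small fraction of the arcs at every vertex therefore costs about as much as omitting all of them. We use this gadget as a *switch* that turns a set of arcs on or off as a whole.

To obtain hardness, different switches must compete for the same degree bounds. This is the main difficulty. A degree bound belongs to a vertex, and a vertex shared by two switches is in general a shortcut between them. We avoid shortcuts by nesting the switches, so that a vertex serves only those switches that must be traversed to reach it. The result is a scheduling problem on a tree. Machines sit at the leaves, each node owns jobs that run on machines below it, and one may pay to reject all jobs of a node.

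We prove a tight lower bound for this problem, starting from a hypergraph coloring theorem of Guruswami and Lee [9]. In the Yes case, a $\delta$ fraction of the nodes is rejected in a well spread way, and the surviving jobs can be steered away from the few unlucky machines. In the No case, any set of nodes of constant density contains many complete subtrees that overload their machines. The latter argument is in the spirit of density Ramsey theorems for trees [6].

For Theorem 4 we replace the costly path by a series-parallel network that encodes label cover, using set systems of the Lund–Yannakakis type [15]. The analysis follows the critical branching process idea of Halperin and Krauthgamer [10].

### 1.4 Preliminaries

An arc is *free* if its cost is 0. We write $[k]=\{1,\dots,k\}$. A word *extends* each of its prefixes, including itself. Logarithms are to base 2. In our constructions only certain vertices, called *machines*, have degree bounds. The next lemma removes this distinction.

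**Lemma 1** *Let $G$ be a rooted digraph with non-negative integer costs in which all arcs incident to machines are free. In time polynomial in the size of $G$ and its largest cost, one can construct a digraph $G'$ with costs in $\{0,1\}$ and the following property. For every $D\ge2$, the minimum cost of an arborescence of $G$ whose machines have out-degree at most $D$ equals the minimum cost of an arborescence of $G'$ of maximum out-degree at most $D$.*

**Proof:** Replace each arc $(u,v)$ of cost $c\ge2$ by a path $u,x_1,\dots,x_{c-1},v$ of unit cost arcs, and add free arcs $(v,x_i)$. An arborescence that enters $v$ from $x_{c-1}$ must use the whole path. Any other arborescence can reach the $x_i$ for free.

Next, replace each non-machine vertex $v$ with $d>2$ outgoing arcs by a free path $v=v_1,\dots,v_d$, and let the $i$-th of those arcs leave $v_i$. This path lies in every arborescence. All non-machine vertices now have at most two outgoing arcs. ∎

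### 1.5 Organization

Section 2 defines the scheduling problem, states its hardness (Claim 1), and derives Theorem 1. Section 3 proves Claim 1. Section 4 proves Theorem 4, and Section 5 proves Theorem 2.

## 2 The trade-off between cost and degree

A *nested scheduling instance* of depth $T$ consists of the following.

- An alphabet $U$ of size $m$. The *nodes* are the non-empty words over $U$ of length at most $T$. Node $a$ has weight $\mathrm{wt}(a)=1/(Tm^{|a|})$, so the total weight is 1.
- A set of machines. Each machine $z$ has a location $\mathrm{loc}(z)\in U^T$.
- Positive integers $k_1,\dots,k_T$. A node $a$ of length $i$ owns the jobs $(a,j)$ for $j\in[k_i]$. Job $(a,j)$ has a set $M(a,j)$ of eligible machines, all of whose locations extend $a$.

A *partial assignment* maps some of the jobs to eligible machines. The *load* of a machine is the number of jobs it receives. A node is *$\eta$-rejected* if more than an $\eta$ fraction of its jobs are unassigned.

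**Claim 1** *Let $\beta>1$, $1-1/\beta<\delta<1$ and $0<\gamma<1$. There are constants $T$ and $\eta>0$ with the following property. From a SAT formula of size $N$ and an integer $b\ge1$, one can construct in time polynomial in $N$ and $b$ a nested scheduling instance of depth $T$ such that:*

- *If the formula is satisfiable, there is a node set $R$ with $\mathrm{wt}(R)\le\delta$ such that all jobs of nodes outside $R$ can be assigned with loads at most $b$.*
- *Otherwise, in every partial assignment with loads at most $\beta b$, the $\eta$-rejected nodes have total weight at least $1-\gamma$.*

We first show how this claim implies Theorem 1. Increasing $\beta$ slightly if necessary, we may assume $\beta>1$. Since $\alpha(1-1/\beta)<1$, we can choose rationals $\delta>1-1/\beta$ and $\gamma>0$ with
$$\alpha\delta<\frac{1-\gamma}{1+\gamma}.\tag{1}$$
Take the instance given by Claim 1, and let $t=\lceil 1/(\eta\gamma)\rceil$.

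### 2.1 The construction

The graph contains many overlapping copies of the scheduling instance. To index them, define for $i=T,T-1,\dots,1$ the sets
$$P_i=[k_i]\times C_{i+1}\times\dots\times C_T,\qquad C_i=\{\text{words over }P_i\text{ of length less than }t\}.$$
They carry probability distributions $\pi_i$ and $\nu_i$, respectively. The distribution $\pi_i$ is the product of the uniform distribution on $[k_i]$ with $\nu_{i+1},\dots,\nu_T$. To sample from $\nu_i$, choose a length uniformly from $\{0,\dots,t-1\}$ and then draw the letters independently from $\pi_i$.

A *sheet* is a tuple $c=(c_1,\dots,c_T)$ with $c_i\in C_i$. In a random sheet the $c_i$ are independent with laws $\nu_i$. We use $c_{<i}$, $c_{\le i}$ and $c_{>i}$ for the corresponding subtuples.

**Vertices.** There is a root $r$, and a machine $(z,c)$ for each machine $z$ and sheet $c$. For each node $a$, say of length $i$, and each $c_{<i}$, there is a *switch* $S=(a,c_{<i})$. It has a vertex $S[w]$ for every word $w$ over $P_i$ of length at most $t$.

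We regard these words as a tree. Words of length $t$ are *leaves*, ordered lexicographically, and shorter words are *inner*. We write $v(a,c_{\le i})$ for the inner vertex $S[c_i]$. The *base* of $S$ is $v(a^-,c_{<i})$, where $a^-$ is $a$ without its last letter. If $i=1$, the base is $r$.

**Arcs.** Only the toll arcs below have non-zero cost.

1. Each switch $S$ has an *entry arc* from its base to $S[\emptyset]$.
2. Each switch $S=(a,c_{<i})$ has a path of *toll arcs* that starts at its base and visits its leaves in order. The toll arc into the leaf $S[w_1\cdots w_t]$ costs
$$\mathrm{wt}(a)\prod_{l<i}\nu_l(c_l)\prod_{s=1}^t\pi_i(w_s).$$
3. For each non-empty inner word $w$, a *back arc* goes from the last leaf below $w$ to $S[w]$.
4. Each machine $(z,c)$ has an arc from $v(\mathrm{loc}(z),c)$.
5. For each job $(a,j)$ with $|a|=i$, each $z\in M(a,j)$ and each sheet $c$, a *service arc* goes from $(z,c)$ to $S[c_i\cdot(j,c_{>i})]$, where $S=(a,c_{<i})$.

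In item 5, the letter $(j,c_{>i})\in P_i$ is appended to the word $c_i$. So the vertices $S[w]$ with $w\neq\emptyset$ correspond bijectively to pairs of a job and a sheet. The toll arcs of all switches of a node $a$ cost $\mathrm{wt}(a)$ in total.

Since $T$ and $t$ are constants, the graph has polynomial size. The costs also have a polynomially bounded common denominator, namely $Tm^T\prod_iD_i$, where $D_i=t(k_i\prod_{l>i}D_l)^t$.

The *territory* of an inner vertex $v(a,c_{\le i})$ consists of

- the machines $(z,c')$ such that $\mathrm{loc}(z)$ extends $a$ and $c'_{\le i}=c_{\le i}$, and
- the vertices of all switches $(a',c'_{<|a'|})$ such that $a'$ properly extends $a$ and $c'_{\le i}=c_{\le i}$.

Since eligible machines are located below the owner of a job, the list of arcs gives the following two properties.

- **(P1)** Every arc entering the territory of an inner vertex has that vertex as its tail.
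- **(P2)** Every service arc into a child of $S[w]$ has its tail in the territory of $S[w]$.

### 2.2 The Yes case

Let $R$ and the assignment be as in Claim 1. Take all entry arcs and all arcs into machines. In the switches of nodes in $R$, take all toll arcs and back arcs. For every job $(a,j)$ with $a\notin R$ and every sheet $c$, take the service arc from $(z,c)$, where $z$ is the machine assigned to the job.

Every vertex other than $r$ now has exactly one incoming arc. Machines have out-degree at most $b$, and the cost is $\mathrm{wt}(R)\le\delta$.

It remains to check reachability. We show by downward induction on $i$ that each $v(a,c_{\le i})$ reaches its whole territory. This is immediate for $i=T$. Suppose it holds for $i$, and consider a switch of a node $a$ of length $i$.

- If $a\in R$, the base reaches all vertices of the switch by entry, toll and back arcs.
- If $a\notin R$, the base reaches $S[\emptyset]$, and by (P2) each inner vertex reaches its children through its territory.

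In both cases the base reaches the switch and the territories of its inner vertices. This proves the statement for $i-1$. For $i=1$, it shows that $r$ reaches every vertex.

### 2.3 The No case

Let $F$ be an arborescence in which machines have out-degree at most $\beta b$. In a switch $S$, call a non-empty word $w$ *dropped* if $F$ has no service arc into $S[w]$.

**Lemma 2** *If $w$ is dropped, then $F$ contains the toll arc into every leaf that extends $w$.*

**Proof:** Let $\ell(w)$ be the last leaf that extends a non-empty word $w$. We prove the following by induction on $t-|w|$: if the path of $F$ from $r$ to $\ell(w)$ uses no service arc into $S[w]$, then it ends with the toll arcs into all leaves that extend $w$.

If $w$ is a leaf, its only other incoming arc is its toll arc. If $w$ is inner, its only other incoming arc is the back arc, whose tail is the end of the path. Hence the path avoids $S[w]$. By (P1) and (P2), it uses no service arc into any child of $w$.

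By induction, the path ends with the toll arcs below the last child of $w$. The first of these arcs leaves $\ell(w')$, where $w'$ is the preceding child. Apply the induction hypothesis to $w'$, and continue through all the children. ∎

For a switch $S=(a,c_{<i})$, let $p_S$ be the probability that a word of $t$ independent letters from $\pi_i$ has a dropped prefix. By Lemma 2,
$$\mathrm{cost}(F)\ge\sum_a\mathrm{wt}(a)\,\mathbb E_{c}\big[p_{(a,c_{<|a|})}\big].\tag{2}$$
Call an inner word $w$ *intact* if it has no dropped prefix. Let $g(w)$ be the probability that $wx$ is dropped, for a letter $x\sim\pi_i$. For $w\sim\nu_i$ we have
$$\Pr[w\text{ is not intact}]\le p_S,\qquad \mathbb E\big[g(w)\,\mathbf 1_{w\text{ intact}}\big]=p_S/t.\tag{3}$$
The equality follows by splitting the event that defines $p_S$ according to the length of the first dropped prefix.

Each sheet $c$ defines a partial assignment: job $(a,j)$ goes to $z$ if $F$ contains the corresponding service arc from $(z,c)$. Its loads are at most $\beta b$. Conditioned on $c_{\le i}$, the expected fraction of unassigned jobs of $a$ is exactly $g(c_i)$. By Markov's inequality and (3),
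$$\Pr[a\text{ is }\eta\text{-rejected in sheet }c\mid c_{<i}]\le p_S+\frac{p_S}{\eta t}\le(1+\gamma)p_S.$$
By Claim 1, the $\eta$-rejected nodes have weight at least $1-\gamma$ in every sheet. Averaging over $c$ and using (2) and (1), we get
$$\mathrm{cost}(F)\ge\frac{1-\gamma}{1+\gamma}>\alpha\delta.$$

Scale the costs and $\delta$ to polynomially bounded integers, and apply Lemma 1. This proves the first part of Theorem 1.

For the second part, run the reduction with some $\beta'>\beta$ that satisfies $1/\alpha+1/\beta'>1$, and with $b=N$. Then $n\le b^{O(1)}$. So for a small enough $\kappa>0$ and all large $N$, we have $n^\kappa\le\sqrt b\le(\beta'-\beta)b$. ∎

## 3 Nested scheduling: Proof of Claim 1

### 3.1 The starting point

We use the following theorem. The hypergraph may carry probability measures on its vertices and on its hyperedges.

**Theorem 5 (Guruswami and Lee [9, Theorem 1.1])** *For all integers $Q,k\ge2$ and every $\sigma_0>0$, there is $\tau_0>0$ such that it is NP-hard to distinguish between the following cases for a $Qk$-uniform hypergraph.*

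- *Yes: there is a $k$-coloring of the vertices in which every color appears at least $Q-1$ times in every hyperedge.*
- *No: every vertex set of measure at least $\sigma_0$ contains hyperedges of total measure at least $\tau_0$.*

We need an unweighted form with a bound on the degrees.

**Lemma 3** *Let $0<1-\delta<\lambda<1$ and $0<\sigma<1$. There are integers $K,\Delta$ and a real $\tau>0$ for which the following problem is NP-hard. The input is a set $U$ and a non-empty multiset $E\subseteq U^K$, with each element of $U$ occurring in at most $\Delta|E|/|U|$ tuples. One must distinguish between these cases.*

- *Yes: there is $R_0\subseteq U$ with $|R_0|\le\delta|U|$ such that every tuple has at most $\lambda K$ entries outside $R_0$.*
- *No: for every $I\subseteq U$ with $|I|\ge\sigma|U|$, at least $\tau|E|$ tuples lie in $I^K$.*

**Proof:** Choose integers $j,k$ with $1-\lambda<j/k<\delta$, and then $Q$ with $j(Q-1)\ge(1-\lambda)Qk$. Let $K=Qk$ and apply Theorem 5 with $\sigma_0=\sigma/8$. Below we only duplicate vertices and duplicate or delete hyperedges. These operations preserve the Yes coloring, and we take $R_0$ to be the union of its $j$ smallest color classes in the final instance. It remains to treat the No case.

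Let the hypergraph have $n_0$ vertices and vertex measure $\nu$, and put $n_1=\lceil4n_0/\sigma\rceil$. Form $U$ by making $\lfloor\nu(u)n_1\rfloor+1$ copies of each vertex $u$. Lift a random hyperedge to a tuple by choosing independent uniform copies of its vertices.

Suppose $|I|\ge\sigma|U|/2$, and let $I'$ be the set of vertices with at least a $\sigma/8$ fraction of their copies in $I$. Then
$$|I|\le\sigma|U|/8+\nu(I')n_1+n_0.$$
Since $|U|\ge n_1$, this gives $\nu(I')\ge\sigma/8$. So a random tuple lies in $I^K$ with probability at least $2\tau$, where $\tau=\tau_0(\sigma/8)^K/2$.

If there are $n_2$ possible tuples, give a tuple of probability $p$ the multiplicity $\lceil pn_2\rceil$. The resulting multiset $E_0$ has at most $2n_2$ members, so at least $\tau|E_0|$ of them lie in $I^K$.

Finally, at most $\sigma|U|/2$ elements occur in more than $2K|E_0|/(\sigma|U|)$ tuples. Delete all tuples containing such an element, and call the result $E$. Every set of density $\sigma$ still contains $\tau|E_0|$ tuples. If $|E|<\tau|E_0|$, the input is therefore known to be a Yes instance, and we output a fixed Yes instance. Otherwise the degree condition holds for any integer $\Delta\ge 2K/(\sigma\tau)$. ∎

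### 3.2 The scheduling instance

Fix $\lambda,\lambda'$ with $1-\delta<\lambda<\lambda'<1/\beta$. For an integer $q$, put
$$\xi=e^{-2(\lambda'-\lambda)^2q},\qquad p=\Big\lceil\frac{\lambda'q+1}{1-\xi}\Big\rceil.$$
Choose $q$ so large that $\beta p\le q-1$. Let $T=\lceil2q/\gamma\rceil$, and apply Lemma 3 with $\sigma=1/(2T)$ to obtain $U$ and $E$. Write $m=|U|$.

Let $\mathcal K$ be the tree of words over $[K]$ of length at most $q$, and let $h$ be the number of its words of length less than $q$. A *seed* specifies, for each of these $h$ words $x$, a triple
$$(d_x,y_x,e_x)\in\{0,\dots,T-1\}\times U^T\times E.$$
The number of seeds is $\Phi=(Tm^T|E|)^h$, which is polynomial. A seed defines a map $f$ from $\mathcal K$ to words over $U$ by $f(\emptyset)=\emptyset$ and
$$f(xi)=f(x)\cdot(\text{the first }d_x\text{ letters of }y_x)\cdot e_x(i)\qquad(i\in[K]).$$
The seed is *valid* if all the words $f(x)$ have length at most $T$. Each valid seed contributes a *test*, with its own machines and jobs.

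- For each $x\in[K]^q$, there are $p$ machines located at an arbitrary word in $U^T$ that extends $f(x)$.
- For each non-empty $x\in\mathcal K$, there are $bK^{q-|x|}$ jobs owned by the node $f(x)$. They are eligible on the machines of all $x'\in[K]^q$ that extend $x$.

Thus a test has $pK^q$ machines and $bqK^q$ jobs.

Fix a node $a$ of length $i$ and a word $x\in\mathcal K$, and consider a uniformly random seed. Conditioned on the numbers $d_{x'}$, the letters of $f(x)$ are independent. At most $q$ of them come from tuples, and each of those takes any given value with probability at most $\Delta/m$. The others are uniform. Hence $\Pr[f(x)=a]\le\Delta^qm^{-i}$.

It follows that $a$ owns at most
$$k_i=Lb\,\Phi/m^i\ \text{ jobs, where } L=|\mathcal K|K^q\Delta^q.$$
We add dummy jobs, each with a private machine below its owner, until every node of length $i$ owns exactly $k_i$ jobs. The total number of jobs is then $TLb\Phi$.

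### 3.3 The Yes case

Let $R$ be the set of nodes whose last letter is in $R_0$. Then $\mathrm{wt}(R)\le\delta$. Dummy jobs go to their private machines, and we handle each test separately.

Call a non-empty $x\in\mathcal K$ *active* if $f(x)\notin R$. Every word has at most $\lambda K$ active children. For $x'\in[K]^q$ extending $x$, let $A(x,x')$ be the number of active prefixes of $x'$ that are longer than $x$.

For a uniformly random extension $x'$, the variable $A(x,x')$ is stochastically dominated by a binomial variable with parameters $q$ and $\lambda$. By Hoeffding's inequality, at least a $1-\xi$ fraction of the extensions satisfy $A(x,x')<\lambda'q$. Spread the jobs of each active $x$ evenly, and fractionally, over these extensions. Each extension receives at most $b/(1-\xi)$ from $x$.

Now fix $x'$. Its active prefixes $x$ have distinct values of $A(x,x')$, so at most $\lambda'q+1$ of them send anything to $x'$. The total received by $x'$ is thus at most
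$$b(\lambda'q+1)/(1-\xi)\le bp.$$
Dividing this among the $p$ machines of $x'$ gives a fractional assignment with loads at most $b$. By integrality of bipartite flows, there is also an integral one.

### 3.4 The No case

Set
$$\rho=\Big(\frac{\tau}{2T^2}\Big)^h,\qquad \eta=\frac{\rho}{2TL}.$$
Consider a partial assignment with loads at most $\beta b$. Let $A_1$ be the set of nodes that are not $\eta$-rejected, and suppose for contradiction that $\mathrm{wt}(A_1)>\gamma$.

For a word $a$ and a node set $B$, let $\mu_a(B)$ be the expected number of nodes of $B$ met strictly after $a$, when $a$ is extended to length $T$ by uniformly random letters. Then $\mu_\emptyset(A_1)=T\cdot\mathrm{wt}(A_1)>2q$. Define
$$A_{s+1}=\{a\in A_s:\mu_a(A_s)\ge1\}.$$
After a random path first meets $A_s\setminus A_{s+1}$, it meets fewer than one further node of $A_s$ in expectation. So $\mu_\emptyset(A_s\setminus A_{s+1})\le2$, and therefore $\mu_\emptyset(A_q)\ge1$.

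Next we show that if $f(x)=a$ and $\mu_a(B)\ge1$, then
$$\Pr_{(d_x,y_x,e_x)}\big[f(xi)\in B\text{ for all }i\in[K]\big]\ge\frac{\tau}{2T^2}.\tag{4}$$
Since $\mu_a(B)\ge1$, there is $d\in\{0,\dots,T-1\}$ such that $ayu\in B$ for at least a $1/T$ fraction of the pairs $(y,u)\in U^d\times U$. Hence, for at least a $1/(2T)$ fraction of the words $y$, the set $\{u:ayu\in B\}$ has density at least $1/(2T)=\sigma$. Each such set contains a $\tau$ fraction of the tuples. As $d_x=d$ with probability $1/T$, inequality (4) follows.

Expose a random seed from the top of $\mathcal K$ downwards, applying (4) at each word $x$ with $B=A_{q-|x|}$. With probability at least $\rho$, every non-empty $x$ satisfies $f(x)\in A_{q+1-|x|}\subseteq A_1$. Such a seed is valid, and all jobs of its test are owned by nodes of $A_1$. The number of these jobs left unassigned is at least
$$bqK^q-\beta b\,pK^q\ge b.$$
So the nodes of $A_1$ own at least $\rho b\Phi$ unassigned jobs. But by the definition of $A_1$, they own at most $\eta\,TLb\Phi=\rho b\Phi/2$ unassigned jobs. This contradiction proves Claim 1. ∎

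## 4 Additive degree violation

In this section we prove Theorem 4. We use the standard consequence of the PCP theorem [1] and parallel repetition [18].

Given a SAT formula of size $N$ and an integer $t\ge2$, one can construct in time $N^{O(\log t)}$ a bipartite graph $(V_1,V_2,E)$ without isolated vertices, a label set $\Sigma$ of size $t^{O(1)}$, and maps $\psi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\sigma:V_1\cup V_2\to\Sigma$ *satisfies* an edge $e=(u,v)$ if $\psi_e(\sigma(u))=\sigma(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $1/(2t^2)$ fraction of them.

Identify $\Sigma$ with a set of non-zero vectors in a vector space over $\mathbb F_2$ of size $O(|\Sigma|)$. Let $H$ be the set of linear functionals on this space, whose values we treat as the integers 0 and 1. Put $\Omega=E\times H$, and for $u\in V_1$, $v\in V_2$ and $\ell\in\Sigma$ define
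$$B(u,\ell)=\{(e,\chi):u\in e,\ \chi(\psi_e(\ell))=1\},\qquad B(v,\ell)=\{(e,\chi):v\in e,\ \chi(\ell)=0\}.$$
These sets are non-empty, and each $\omega\in\Omega$ lies in at most $2|\Sigma|$ of them.

For a labeling $\sigma$, let $m_\sigma(\omega)$ count the vertices $u\in V_1\cup V_2$ with $\omega\in B(u,\sigma(u))$. For $e=(u,v)$ we have
$$m_\sigma(e,\chi)=1+\chi(\psi_e(\sigma(u)))-\chi(\sigma(v)).$$
So $m_\sigma$ takes values in $\{0,1,2\}$ and has mean 1. It is identically 1 if $\sigma$ satisfies all edges.

**Lemma 4** *Suppose the formula is unsatisfiable, and let $\sigma_1,\dots,\sigma_z$ be labelings with $1\le z\le t$. For uniform $\omega\in\Omega$, the variable $\sum_im_{\sigma_i}(\omega)$ has variance at least $z/4$.*

**Proof:** By a union bound over pairs of labelings, for at least half of the edges $e=(u,v)$ no label $\psi_e(\sigma_i(u))$ equals any label $\sigma_j(v)$. For such an edge, the variable equals $z+\sum_\ell g_\ell\chi(\ell)$, with integers $g_\ell$ satisfying $\sum_\ell|g_\ell|=2z$. The bits $\chi(\ell)$ are uniform and pairwise independent. So the variance conditioned on $e$ is $\frac14\sum_\ell g_\ell^2\ge z/2$. ∎

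### 4.1 The construction

Let $g\ge1$ be an integer, the permitted additive violation. Put
$$b=2g(2|\Sigma|)^t,\qquad \Gamma=\Omega\times[b].$$
Enumerate $V_1\cup V_2$ as $u_1,\dots,u_k$.

The graph is built recursively from *components*. A component $X$ has a level $j\in\{0,\dots,t\}$, a *color* in $\Gamma^j$, a *head*, an *exit*, and a *predecessor* vertex outside $X$. There is a single component $X_0$ of level 0. Its predecessor is the root $r$, which also has an arc to its head.

A component of level $t$ is a single vertex that is both its head and its exit. It has a *toll arc* of cost 1 from its predecessor. All other arcs are free.

A component $X$ of level $j<t$ and color $s$ consists of a head and the following parts.

1. **Children.** For each $(u,\ell,\omega,i)$ with $\omega\in B(u,\ell)$ and $i\in[b]$, there is a child component of level $j+1$ and color $s\cdot(\omega,i)$. The children with a given $(u,\ell)$ form a *lane*, in arbitrary order.
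2. **Junctions.** There are vertices $J_1,\dots,J_k$, and $J_0$ denotes the predecessor of $X$. In a lane $(u_l,\ell)$, the first child has predecessor $J_{l-1}$. Each later child has the exit of the previous child as its predecessor. The exit of the last child has an arc to $J_l$. The exit of $X$ is $J_k$, and it has a *back arc* to the head of $X$.
3. **Machines.** For each $(u,\ell,\omega)$ with $\omega\in B(u,\ell)$, there is a machine with an arc from the head of $X$. It has *service arcs* to the heads of the $b$ children $(u,\ell,\omega,i)$.

Finally, for each color $s$ of length less than $t$ and each $\omega\in\Omega$, the *group* $(s,\omega)$ is the set of all machines $(u,\ell,\omega)$ in components of color $s$. It has at most $(2|\Sigma|)^t$ members. For each group we add $b$ *sinks*, each with an arc from every machine of the group and no outgoing arc.

**Claim 2** *If the formula is satisfiable, there is an arborescence of cost $|\Gamma|^t$ in which machines have out-degree at most $b$. Otherwise, every arborescence in which machines have out-degree at most $b+g$ costs at least*
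$$|\Gamma|^t\cdot\frac{t}{3+16\ln(2et)}.$$

To deduce Theorem 4, take $t=\lceil\log N\rceil$ and $g=t^t$, and apply Lemma 1. The logarithms of $|\Omega|$, $|\Sigma|$ and $b$ are all $O(t\log t)$. Hence $t\le\log n\le O(t^2\log t)$, and the reduction takes time $N^{O(\log N\log\log N)}$. For large $N$ we have $2^{\sqrt{\log n}}\le g$. The gap is $\Omega(t/\log t)$, which is $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$.

### 4.2 Proof of Claim 2

**The Yes case.** Let $\sigma$ satisfy all edges. Call $X_0$ *chosen*, and recursively call chosen the children in the lanes $(u,\sigma(u))$ of every chosen component. Since $m_\sigma\equiv1$, there is exactly one chosen component of each color. Select the incoming arcs as follows.

- The head of $X_0$ is entered from $r$. The head of any other chosen component is entered by its back arc, or by its toll arc at level $t$.
- The head of an unchosen component is entered by its service arc.
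- Every junction $J_l$ is entered from the lane $(u_l,\sigma(u_l))$, and every machine by its only incoming arc.
- In each group there is one machine whose $b$ children are chosen. It serves the $b$ sinks of the group.

Machines have out-degree at most $b$, and the cost is $|\Gamma|^t$.

By downward induction on the level, an unchosen component is reachable in its entirety from its head. Similarly, a chosen component is reachable in its entirety from its predecessor: follow the chosen lanes to the exit, go to the head, and then reach the other children through the machines. So these arcs form an arborescence.

**The No case.** Let $F$ be an arborescence in which machines have out-degree at most $b+g$. A component of level $t$ is *paid* if its toll arc is in $F$. A component $X$ of smaller level is *paid* if there is a labeling $\sigma_X$ such that all children in the lanes $(u,\sigma_X(u))$ are paid. Fix one such labeling for each paid $X$.

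We first show that a component $X\ne X_0$ is paid whenever its service arc is not in $F$. We prove a stronger statement by downward induction on the level: if the path of $F$ from $r$ to the exit of $X$ does not use the service arc of $X$, then $X$ is paid and the path visits its predecessor.

This is clear at level $t$. At a smaller level, the path cannot use the back arc of $X$. So it avoids the head of $X$, and hence the machines of $X$ and the service arcs of its children. The path enters $J_k$ from the last child of some lane. By induction that child is paid and the path visits its predecessor. Continuing backwards, the whole lane is paid and the path visits $J_{k-1}$. Repeating this down to $J_0$ proves the statement.

Call a paid component *inherited* if it lies in a lane $(u,\sigma_X(u))$ of a paid parent $X$, and *fresh* otherwise. Choose $s\in\Gamma^t$ uniformly, and let $s_j$ be its prefix of length $j$. Let $Z_j$, $Y_j$ and $I_j$ count the paid, inherited and fresh components of color $s_j$, so that $Z_j=Y_j+I_j$.

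If $s_{j+1}=s_j\cdot(\omega,i)$, then $Y_{j+1}=\sum_Xm_{\sigma_X}(\omega)$, summed over the paid components $X$ of color $s_j$. Hence $\mathbb E[Y_{j+1}\mid s_j]=Z_j$. Writing $A=\mathrm{cost}(F)/|\Gamma|^t$, we obtain
$$\mathbb EZ_j\le\mathbb EZ_t=\sum_{l=0}^t\mathbb EI_l=A\qquad(0\le j\le t).\tag{5}$$
We bound the expected number of levels $j\in\{0,\dots,t-1\}$ of each of three kinds.

1. **Levels with $Z_j>t$.** By (5) and Markov's inequality, their expected number is at most $A$.

2. **Levels with $Z_j=0$.** Fix such a color $s_j$ and any $\omega$. Each machine in the group $(s_j,\omega)$ has $b$ service arcs and out-degree at most $b+g$, and the group must serve $b$ sinks. So at least $b-g(2|\Sigma|)^t=b/2$ of its service arcs are missing from $F$. The corresponding children are paid, and they are fresh because their parents are not paid. Thus $\mathbb E[I_{j+1}\mid s_j]\ge1/2$. By (5), the expected number of these levels is at most $2A$.

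3. **Levels with $1\le Z_j\le t$.** Define $\varphi(0)=0$, $\varphi(y)=y\ln(2et/y)$ for $0<y\le2t$, and $\varphi(y)=2t$ for $y\ge2t$. This function is concave and non-negative. Suppose $Z_j=z\in[1,t]$. Then $Y_{j+1}\in[0,2z]$, and $\varphi''\le-1/(2z)$ on $(0,2z)$. Taylor's theorem and Lemma 4 give
$$\mathbb E[\varphi(Y_{j+1})\mid s_j]\le\varphi(z)-\frac1{4z}\cdot\frac z4=\varphi(z)-\frac1{16}.$$
For other values of $Z_j$, Jensen's inequality gives $\mathbb E[\varphi(Y_{j+1})\mid s_j]\le\varphi(Z_j)$. By concavity, $\varphi(Z_j)\le\varphi(Y_j)+\varphi(1)I_j$, and $Y_0=0$. Summing over the levels,
$$0\le\mathbb E\varphi(Z_t)\le A\ln(2et)-\frac1{16}\sum_{j<t}\Pr[1\le Z_j\le t].$$
So the expected number of these levels is at most $16A\ln(2et)$.

Adding the three bounds gives $t\le A(3+16\ln(2et))$, as claimed. ∎

## 5 The matching algorithm

We now prove Theorem 2. Let $\alpha=\beta/(\beta-1)$. The rounding scheme is that of [3, 12], and the fractional token count follows [3, 13]. The only additional step is to separate the cost of an arc from its contribution to the degree.

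Delete loops and arcs into $r$. Replace each arc $e=(u,v)$ by a new vertex $m_e$ and three arcs:

- a free *degree arc* $(u,m_e)$;
- a *cost arc* $(m_e,v)$, which carries the cost of $e$;
- a free arc $(v,m_e)$.

Only degree arcs count towards the bounds.

The algorithm maintains a set $F$ of chosen arcs, a set $E'$ of undecided arcs, and a set $W$ of bounded vertices. Initially $F$ consists of the arcs $(v,m_e)$, all other arcs are undecided, and $W$ contains all original vertices. Let $D(v)$ be the set of undecided degree arcs leaving $v$, and let $f_v$ be the number of chosen ones. Let $\delta^-(S)$ be the set of undecided arcs entering $S$.

While $E'\ne\emptyset$, compute an optimal basic solution $x$ of the following program, using minimum cuts for separation.
$$\begin{array}{lll}\min&\sum_{e\in E'}c_ex_e\\ \text{s.t.}&x(\delta^-(S))\ge1&\text{for all non-empty }S\not\ni r\text{ entered by no arc of }F\\&x(D(v))\le b_v-f_v/\beta&\text{for all }v\in W\\&0\le x_e\le1&\text{for all }e\in E'\end{array}$$
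Then perform one of these steps.

1. Delete an arc with $x_e=0$.
2. Move to $F$ a cost arc with $x_e\ge1/\alpha$, or a degree arc with $x_e\ge1/\beta$.
3. Remove from $W$ a vertex $v$ with $\sum_{e\in D(v)}(1-x_e)<4$, and move all of $D(v)$ to $F$.

The initial program has value at most OPT, and the restriction of $x$ stays feasible after every step. So the final set $F$ costs at most $\alpha\cdot\mathrm{OPT}$ and reaches every vertex from $r$.

Feasibility gives $f_v\le\beta b_v$ while $v\in W$. If $v$ is removed in step 3, its final number of degree arcs is less than
$$f_v+(b_v-f_v/\beta)+4\le\beta b_v+4.$$
The original arcs whose degree arc and cost arc are both in $F$ contain the required arborescence. It remains to prove the following.

**Claim 3** *If $E'\neq\emptyset$ and steps 1 and 2 do not apply, then step 3 applies.*

**Proof:** We have $0<x_e<1$ for all $e\in E'$. By the standard uncrossing argument [3, 12], there is a laminar family $\mathcal L$ of sets with $x(\delta^-(S))=1$ such that the incidence vectors of the sets $\delta^-(S)$ are linearly independent and $|E'|\le|\mathcal L|+|W|$.

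For $S\in\mathcal L$, let $A_S$ be the set of arcs of $E'$ that enter $S$ but no child of $S$. Let $B_S$ be the set of those that enter a child of $S$ but not $S$. Each arc lies in at most one $A_S$ and at most one $B_S$. Give each arc one token, and let $S$ collect
$$\tau_S=\sum_{e\in A_S}x_e+\sum_{e\in B_S}(1-x_e).$$
Subtracting the children's equations from that of $S$ shows that $\tau_S$ is an integer. By linear independence, it is positive. If $\theta$ is the amount of uncollected tokens, then
$$\theta+\sum_{S\in\mathcal L}(\tau_S-1)=|E'|-|\mathcal L|\le|W|.\tag{6}$$
Moreover $\theta>0$. This is clear if $\mathcal L$ is empty, and otherwise an arc entering a maximal set of $\mathcal L$ lies in no $B_S$. Hence $W\ne\emptyset$.

Call $S$ *special* if $\tau_S=1$ and $B_S$ contains a degree arc. Then $B_S$ contains no cost arc, since the two arcs would contribute more than $2-1/\alpha-1/\beta=1$. So every arc of $B_S$ has its tail in $S\cap W$, and this set is non-empty.

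No child $C$ of a special set $S$ has $C\cap W=S\cap W$. Otherwise no arc of $B_S$ would enter $C$, so $\delta^-(C)\subseteq\delta^-(S)$. Both sets have $x$-value 1, so they would be equal, contradicting independence.

The special sets therefore have distinct non-empty intersections with $W$. These intersections form a laminar family, so there are at most $2|W|-1$ special sets.

For a degree arc $e$, the amount $1-x_e$ is uncollected, or goes to a set with $\tau_S\ge2$, or goes to a special set. By (6),
$$\sum_{v\in W}\sum_{e\in D(v)}(1-x_e)\le\theta+2\sum_{S\in\mathcal L}(\tau_S-1)+2|W|-1<4|W|.$$
So step 3 applies to some $v\in W$. ∎

## Concluding Remarks

Corollary 3 settles the constant factor trade-off up to the additive term in the degrees. We do not determine the best additive term, and our reductions do not cover the uniform bound $b=1$, where the optimum is a Hamiltonian path.

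We also do not know whether Theorem 4 is tight. For purely additive violation, the integrality gap in [3] is roughly logarithmic, whereas our lower bound is roughly its square root. The loss arises because the degree bounds in Section 4 must grow exponentially with the depth of the recursion. It would be interesting to know whether a stronger relaxation can exploit this.
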